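\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Networks on Which Interacting TCP Flows Have a Unique Equilibrium for All Monotone Loss Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Structure and Polynomial-Time Recognition}
\institute{}
\maketitle

\begin{abstract}
In the mean-field model of Graham and Robert, the equilibria of a network of permanent TCP connections solve a fixed point equation. Graham, Robert and Verloop proved uniqueness for some trees, lines and rings, and conjectured it for all networks with increasing loss rates. This paper determines all the allocation matrices for which the equilibrium is unique for every choice of positive, continuous and non-decreasing loss rates along the routes. They are assembled from a few explicit families by explicit gluing rules and, for rational entries, they can be recognized in polynomial time. For every other matrix, suitable smooth loss rates give arbitrarily many stable equilibria, each of which holds the finite network for an exponentially long time. The matrices in question are the strongly sign determined matrices of chemical reaction theory, and the structure theorem and the algorithm hold for entries of any sign.
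\end{abstract}

\section{Introduction}

A TCP connection raises its rate steadily and cuts it by a fixed factor at every loss. Connections that share a node influence each other's losses, and the sharing of bandwidth is the outcome of these local reactions. A basic question is whether this outcome is determined by the network or depends on its history.

If the loss rate of a route is a sum of node prices common to all connections, the equilibrium maximizes a strictly concave function, as in Kelly \emph{et al.}~\cite{KMT}, and the topology is irrelevant to uniqueness. The model of Graham and Robert~\cite{GR} is more general: each class has its own loss rate, a function of the loads along its route. Graham, Robert and Verloop~\cite{GRV} studied its fixed point equation when these functions are non-decreasing. They proved uniqueness for trees whose routes start at the root, for a linear network and, partly under further assumptions, for three kinds of rings. They conjectured that monotonicity is enough on any network, and pointed out that uniqueness is hard to check.

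Several stable states are known to coexist in other stochastic networks, see Antunes \emph{et al.}~\cite{AFRT}. Tang \emph{et al.}~\cite{TWLC} found multiple equilibria, already on three links, when protocols react to different congestion signals. For congestion games with route choice, Milchtaich~\cite{Mil} and Meunier and Pradeau~\cite{MP} asked which topologies guarantee uniqueness for all increasing costs, and answered for two-terminal networks and for rings.

This paper answers the corresponding question for the model of~\cite{GRV}, with arbitrary routes and weights. Say that a network has the \emph{uniqueness property} if its equilibrium is unique for all positive, continuous and non-decreasing loss rates along the routes.
\begin{itemize}
\item All networks with this property are described. They arise by \emph{tunnelling}, which replaces a node of one network by a route of another, from networks that satisfy a condition on their cycles (Theorem~\ref{main}). The latter are glued, along at most two vertices and under explicit rules, from trivial pieces and four families: pairwise networks, hubs, double rings and cubes (Proposition~\ref{split} and Theorem~\ref{three}).
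\item For rational weights, the property can be decided in polynomial time.
\item On every other network, suitable loss rates give arbitrarily many asymptotically stable equilibria, and the network with finitely many connections stays near each one for an exponentially long time (Proposition~\ref{multi}).
\end{itemize}
The conjecture of~\cite{GRV} is thus true exactly on the networks described here. No claim is made that the dynamics converges whenever the equilibrium is unique.

The first step is to identify the uniqueness property with a known class of matrices, the \emph{strongly sign determined} (SSD) ones. Banaji, Donnell and Baigent~\cite{BDB} introduced them to rule out multiple equilibria in chemical reactors, and this step adapts their determinant argument. The definition involves exponentially many minors. Craciun and Feinberg~\cite{CF} and Banaji and Craciun~\cite{BC1,BC2} gave conditions on cycles that are sufficient for uniqueness but not necessary. For totally unimodular matrices, SSD amounts to strong unimodularity, whose structure is known from Yannakakis~\cite{Yan}, Conforti and Rao~\cite{CR} and Crama \emph{et al.}~\cite{CLP}. The tunnel is the 2-sum used in that theory. Robertson, Seymour and Thomas~\cite{RST} and McCuaig~\cite{McC} showed how to decide whether all terms of a single determinant have the same sign. For general SSD matrices, neither a structure theorem nor a polynomial-time test seems to have been known. These are the main contribution. They are proved for entries of any sign, so they also apply to stoichiometric matrices.

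Section~\ref{secModel} presents the model and the main theorem. Section~\ref{secTunnel} treats tunnels. Section~\ref{secTame} classifies the remaining topologies by means of a quadratic form modulo~$2$. Section~\ref{secAlgo} gives the algorithm, and Section~\ref{secEx} returns to trees, lines and rings.

\section{The Stochastic Model and Its Equilibria}\label{secModel}

\subsection*{One connection}
The throughput of an isolated connection is the Markov process with generator
\begin{equation}\label{gen}
\Omega f(x)=af'(x)+\beta x\,(f(rx)-f(x)),\qquad a,\beta>0,\quad 0<r<1.
\end{equation}
Its invariant law has a Gaussian tail and mean $\psi(r)\sqrt{a/\beta}$, for a constant $\psi(r)>0$. See Dumas \emph{et al.}~\cite{DGR}.

\subsection*{A network of connections}
There are $J$ nodes, $K$ classes and a non-negative $J\times K$ \emph{allocation matrix} $A$. The route of class $k$ is $\{j:A_{jk}>0\}$. This class has $N_k$ connections, with throughputs $W_{n,k}(t)$. With $|N|=\sum_kN_k$, the load of node $j$ is
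\[
U^N_j(t)=\frac1{|N|}\sum_{k=1}^K\sum_{n=1}^{N_k}A_{jk}W_{n,k}(t).
\]
A class $k$ connection follows~\eqref{gen} with parameters $a_k$, $r_k$ and $\beta_k(U^N(t))$. The loss rates are \emph{admissible} if each $\beta_k:\R_+^J\to(0,\infty)$ is continuous, is non-decreasing and depends only on the loads of the route of class $k$.

\subsection*{The fixed point equation}
Let $|N|\to\infty$ with $N_k/|N|\to p_k>0$. In the mean-field limit, a class $k$ connection $\overline W_k$ follows~\eqref{gen} with the time-dependent coefficient $\beta_k(u(t))$, where $u_j(t)=\sum_kA_{jk}p_k\E\overline W_k(t)$. This nonlinear process exists and is unique if the $\beta_k$ are Lipschitz and the initial laws have a Gaussian moment~\cite[Theorem~4.2]{GR}. Its invariant laws correspond~\cite{GR,GRV} to the solutions $z\in(0,\infty)^K$ of
\begin{equation}\label{fp}
z_k=\frac{\alpha_k}{\sqrt{\beta_k(Az)}},\qquad \alpha_k=p_k\psi(r_k)\sqrt{a_k},\qquad 1\le k\le K.
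\end{equation}
At such an equilibrium the load vector is $Az$, and class $k$ has the invariant law of~\eqref{gen} with $\beta=\beta_k(Az)$. For admissible rates a solution exists, by Brouwer's theorem. The constants $a_k,r_k,p_k$ being fixed, $A$ has the \emph{uniqueness property} if the solution is unique for all admissible rates.

\subsection{The Main Result}
The following definitions apply to any real matrix $A$. A \emph{term} of a square matrix is a non-zero summand in the expansion of its determinant. The matrix $A$ is \emph{SSD} if each of its square submatrices is singular or has all its terms of the same sign.

The graph $G(A)$ has a vertex for each row and each column, and an edge for each non-zero entry. ``Row'' and ``column'' are the two \emph{colours}. Cycles have no repeated vertex. The two perfect matchings of a cycle $C$ give two terms of the square submatrix $A_C$ on its vertices. Following~\cite{CF}, $C$ is an \emph{e-cycle} if these terms have opposite signs, and an \emph{o-cycle} otherwise. It is \emph{neutral} if they have the same absolute value. For a $0/1$ matrix, all cycles are neutral and the e-cycles are those with an even number of rows.

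An \emph{ear} of $C$ is a path with two distinct ends on $C$ and no other vertex or edge on $C$. It is \emph{mixed} if its ends have different colours. In particular a chord is a mixed ear. The graph is \emph{tame} if no e-cycle has a mixed ear. The matrix is \emph{elementary} if its graph is tame and all its e-cycles are neutral.

Finally, for non-zero vectors $\xi$ and $\eta$, the matrix
\begin{equation}\label{tunnel}
\begin{pmatrix}A_1&\ \xi\eta^T\\0&A_2\end{pmatrix}
\quad\text{is the \emph{tunnel} with factors}\quad
\begin{pmatrix}A_1&\ \xi\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\eta^T\\A_2\end{pmatrix}.
\end{equation}
Here $A_1$ may have no column and $A_2$ no row. In network terms, the classes that used the node $\eta^T$ of the second network are sent along the route $\xi$ of the first one instead.

\begin{theorem}\label{main}
For an allocation matrix $A$, the following are equivalent.
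\begin{enumerate}
\item[(i)] $A$ has the uniqueness property.
\item[(ii)] $A$ is SSD.
\item[(iii)] $A$ is obtained from elementary matrices by tunnels and by permutations of rows and columns.
\end{enumerate}
Conditions (ii) and (iii) are equivalent for every real matrix. For rational matrices they can be decided in polynomial time.
\end{theorem}

\subsection{A Sign Criterion}
A vector $d\ne0$ is \emph{reversing} if, for each $k$ with $d_k\neq0$, some node $j$ on the route of class $k$ satisfies $d_k(Ad)_j<0$. The next two propositions prove that (i) and (ii) are equivalent.

\begin{proposition}\label{sign}
An allocation matrix is SSD if and only if it has no reversing vector. In this case it has the uniqueness property.
\end{proposition}
\begin{proof}
Consider the non-negative $K\times J$ matrices $B$ that vanish wherever $A^T$ does. A non-zero solution of $d=-BAd$ is reversing. Conversely, a reversing vector solves this equation for some $B$ with at most one non-zero entry per row. So a reversing vector exists exactly when some $I+BA$ is singular. By the Cauchy--Binet formula,
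\[
\det(I+BA)=1+\sum_{|X|=|Y|\ge1}\det B_{Y,X}\,\det A_{X,Y}.
\]
If $A$ is SSD, every summand is non-negative. Otherwise some non-singular submatrix has a term whose sign is opposite to that of its determinant. Give $B^T$ the value $t$ on the positions of this term and $0$ elsewhere. Then $\det(I+BA)$ is a polynomial in $t$ with value $1$ at $0$ and negative leading coefficient, so it has a positive root.

Let $z\ne z'$ solve~\eqref{fp}. If $z_k>z'_k$, then $\beta_k(Az)<\beta_k(Az')$, so $(Az)_j<(Az')_j$ at some node of the route. The case $z_k<z_k'$ is symmetric. Hence $z-z'$ is reversing.\qed
\end{proof}

\begin{proposition}\label{multi}
If an allocation matrix is not SSD then, for every $n\ge2$, there are smooth Lipschitz admissible rates and $n$ equilibria, with distinct loads $u^{(1)},\dots,u^{(n)}$, such that the following holds for each $i$.
\begin{enumerate}
\item The $i$th equilibrium is asymptotically stable for the Wasserstein distance of order $1$ between the laws of each class, among initial laws with a Gaussian moment.
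\item Start the finite network from independent throughputs with the laws of this equilibrium. For every $\varepsilon>0$ there is $c>0$ such that, for large $|N|$,
\[
\mathbb P\Bigl(\sup_{t\le e^{c|N|}}\|U^N(t)-u^{(i)}\|_\infty>\varepsilon\Bigr)\le e^{-c|N|}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $d$ be reversing. Put $z^{(i)}=z^{(0)}+id$, with $z^{(0)}$ so large that these vectors are positive, and $u^{(i)}=Az^{(i)}$. If $d_k=0$, take $\beta_k=(\alpha_k/z^{(0)}_k)^2$. Otherwise choose $j$ on the route with $d_k(Ad)_j<0$. The sequences $u^{(i)}_j$ and $(\alpha_k/z_k^{(i)})^2$ are strictly monotone in the same direction. So $\beta_k$ can be chosen as a smooth, Lipschitz, positive and non-decreasing function of $u_j$ that equals $(\alpha_k/z_k^{(i)})^2$ near $u_j^{(i)}$ for each $i$. Then each $z^{(i)}$ solves~\eqref{fp}, and the rates are constant near $u^{(i)}$.

For the first assertion, use the coupling of Chafa\"\i\ \emph{et al.}~\cite{CMP} for~\eqref{gen}. Two copies at $x\ge y$ jump together at rate $\beta y$, and the upper one jumps alone at rate $\beta(x-y)$. The drift of their distance is
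\[
\beta(x-y)\bigl(|rx-y|-(x-y)-(1-r)y\bigr)\le-\beta(1-r)(x-y)^2.
\]
By Jensen's inequality, with constant coefficients the distance to the invariant law never exceeds its initial value and tends to $0$. If it is small initially, the loads computed from these processes stay in the region where the rates are constant. These processes are therefore the solution of the nonlinear equation.

For the second assertion, one may assume that the rates are constant within distance $\varepsilon$ of $u^{(i)}$. Until its load leaves this region, the network coincides with a system of independent stationary connections. For that system and some $c>0$, Cram\'er's bound gives probability at most $e^{-3c|N|}$ to a deviation larger than $\varepsilon/2$ at a given time, when $|N|$ is large. The functions $U_j^N(t)-\lambda t$ are non-increasing for $\lambda=\max_{j,k}A_{jk}a_k$. It is thus enough to exclude such deviations at the multiples of $\varepsilon/(2\lambda)$, and a union bound concludes.\qed
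\end{proof}

By the implicit function theorem, the $n$ solutions persist when a small multiple of $\sum_jA_{jk}u_j$ is added to each $\beta_k$. Strict monotonicity therefore does not restore uniqueness.

\section{Topologies with Tunnels}\label{secTunnel}

From now on $A$ is any real matrix. Multiplying a row or a column by a non-zero number affects neither the SSD property nor the type and neutrality of a cycle.

Let $\cZ$ be the cycle space of the graph over $\mathbb F_2$, that is, the space of edge sets with even degrees. If $\nu(Z)$ counts the negative entries in $Z$, define modulo $2$
\[
q(Z)=\tfrac12|Z|+\nu(Z),\qquad b(Z,Z')=|Z\cap Z'|.
\]
Then
\begin{equation}\label{quad}
q(Z+Z')=q(Z)+q(Z')+b(Z,Z').
\end{equation}
The ratio of the two terms of a cycle $C$ of length $2l$ has sign $(-1)^{l-1+\nu(C)}$. So $C$ is an e-cycle if and only if $q(C)=0$.

A \emph{theta} is a cycle together with an ear, and it is \emph{mixed} if the ear is. By~\eqref{quad}, the number of o-cycles among the three cycles of a theta is odd if and only if the theta is mixed. This will be called the \emph{theta rule}.

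\begin{proposition}\label{suff}
Elementary matrices are SSD. A tunnel is SSD if and only if both its factors are.
\end{proposition}
\begin{proof}
The first assertion is a variant of the criteria of~\cite{CF,BC2}. Suppose that two perfect matchings $M$ and $M'$ of a square submatrix give terms of opposite signs. One of the cycles of $M\triangle M'$ is an e-cycle $C$. No perfect matching $M''$ has an edge leaving $C$. Indeed, the alternating path of $M\triangle M''$ starting with this edge would return to $C$ by an edge of $M''$, and would be a mixed ear. So the determinant has $\det A_C$ as a factor. This factor is zero, because $C$ is a chordless neutral e-cycle.

Up to scaling, the factors of a tunnel are submatrices of it, so they inherit the SSD property. Conversely, let the factors be SSD, and take a square submatrix of~\eqref{tunnel} with $i$ rows in the first block row and $l$ columns in the first block column. If $i<l$, it is singular. If $i\ge l+2$, it is singular too, since its first $i$ rows have rank at most $l+1$. If $i=l$, its determinant is the product of a minor of $A_1$ and a minor of $A_2$. If $i=l+1$, Laplace expansion along the first $i$ rows shows that it is the product of a minor of each factor. In these two cases the product formula holds term by term. If the determinant is non-zero, all its terms therefore have the same sign.\qed
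\end{proof}

\subsection*{An obstruction}
Let $C$ be a chordless e-cycle with $A_C$ singular. Each row and column of $A_C$ has two non-zero entries, so its left and right kernels are spanned by single vectors without zero entries. A column outside $C$ is \emph{free} if its restriction to the rows of $C$ is not in the column space of $A_C$. Free rows are defined in the same way. An \emph{obstruction} consists of such a cycle and a chordless path $v_1,\dots,v_{2m}$ disjoint from it, where $v_1$ is a free column, $v_{2m}$ is a free row, and no other $v_i$ has a neighbour on $C$.

\begin{lemma}\label{obs}
An SSD matrix has no obstruction.
\end{lemma}
\begin{proof}
The submatrix on the vertices of an obstruction has terms of both signs, given by the two matchings of $C$ and the perfect matching of the path. Let $x$ be in its kernel. Since $v_1$ is free, the rows of $C$ give $x_{v_1}=0$ and $A_Cx_C=0$. The rows $v_2,\dots,v_{2m-2}$ give in turn $x_{v_3}=\dots=x_{v_{2m-1}}=0$. Since $v_{2m}$ is free, its row gives $x_C=0$. The submatrix is thus non-singular.\qed
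\end{proof}

\subsection*{Blocks of rank one}
A \emph{bundle} is a submatrix of rank one with no zero entry, at least two rows and at least two columns.

\begin{proposition}\label{bundle}
Let $X$ and $Y$ be the rows and the columns of a maximal bundle, and delete from $G(A)$ the edges between $X$ and $Y$. If a path from $X$ to $Y$ remains, there is an obstruction whose cycle has length $4$. Otherwise $A$ is, up to permutations, a tunnel of two matrices whose graphs have fewer vertices.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_{2m}$ be the interior of a shortest such path. It is chordless, it avoids $X\cup Y$, and only $v_1$ and $v_{2m}$ have neighbours in $X\cup Y$. The restriction of the column $v_1$ to $X$ is non-zero so, by maximality, it is not proportional to the columns of the bundle. Two rows of $X$ already show this. Choose two columns of $Y$ in the same way for $v_{2m}$. These four vertices form an e-cycle for which $v_1$ and $v_{2m}$ are free.

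If there is no such path, let $A_1$ be the submatrix on the vertices reachable from $X$, and $A_2$ the submatrix on the other vertices. This gives the form~\eqref{tunnel}. The factors are smaller because $|X|,|Y|\ge2$.\qed
\end{proof}

\begin{proposition}\label{nobundle}
An SSD matrix without a bundle is elementary.
\end{proposition}
\begin{proof}
There is no e-cycle of length $4$, since its submatrix would be singular and hence a bundle. Suppose that an e-cycle $C$ has a mixed ear $P$. Choose them so that $C\cup P$ has as few vertices as possible and, subject to this, $C$ is shortest.

By the theta rule, a chord of $C$ would create a shorter e-cycle, with the rest of $C$ as a mixed ear. So $C$ is chordless and $A_C$ is singular. Let $v_1,\dots,v_{2m}$ be the interior of $P$, with $v_1$ a column. By minimality this path is chordless, and only $v_1$ and $v_{2m}$ have neighbours on $C$. By Lemma~\ref{obs}, one of them is not free. After a transposition, one may assume that it is $v_1$.

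Scale the rows so that $(1,\dots,1)$ spans the left kernel of $A_C$. The two entries of each column of $A_C$ then have opposite signs. The entries of $v_1$ in the rows of $C$ sum to zero and are not all zero, so two of them, in rows $x$ and $x'$, have opposite signs. A cycle on which each column has entries of opposite signs satisfies $q=0$. Hence $v_1$ forms an e-cycle with each of the two arcs of $C$ between $x$ and $x'$.

One of these arcs contains the column $y$ at which $P$ ends. Let $C'$ be the e-cycle formed by $v_1$ and the other arc. The path $v_1,\dots,v_{2m},y$, continued along the first arc to $x$, is a mixed ear of $C'$. This new pair omits the vertices strictly between $y$ and $x'$. By minimality, $y$ is adjacent to $x'$ and, by symmetry, to $x$. Then $x,v_1,x',y$ is an e-cycle of length $4$, a contradiction.

The graph is therefore tame. Each e-cycle is then chordless and has a singular submatrix, so it is neutral.\qed
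\end{proof}

Lemma~\ref{obs} and Propositions~\ref{suff}--\ref{nobundle} prove the equivalence of (ii) and (iii), by induction on the number of vertices. If $A$ is non-negative, or has entries $0$ and $1$, the factors can be taken of the same kind.

\section{Tame Topologies}\label{secTame}

The \emph{radical} is the set of $Z\in\cZ$ with $b(Z,\cdot)=0$. A cycle $C$ belongs to it if and only if it has no mixed ear. Indeed, a mixed ear gives a cycle sharing an odd number of edges with $C$. Conversely, a cycle that shares an edge with $C$ consists of edges of $C$ and ears of $C$. If all ears have even length, it shares an even number of edges with $C$. Consequently:
\begin{center}
\emph{A graph is tame if and only if all its e-cycles lie in the radical.}
\end{center}
Let $\cE\subset\cZ$ be the span of the e-cycles. In a tame graph, $q$ and $b$ are well defined on $\cZ/\cE$, by~\eqref{quad}. Call a graph \emph{plain} if $b=0$, that is, if it has no mixed theta. Plain graphs are tame, and so are subgraphs of tame graphs.

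A theta lies in a single 2-connected component, so it is enough to consider a 2-connected graph $G$. The following consequence of Menger's theorem will be used: a cycle that avoids a given edge has an ear through this edge, and is therefore the sum of two cycles through it.

\subsection*{Graphs with a two-vertex cut}
A \emph{split} is a decomposition of $G$ into two edge-disjoint subgraphs $G_1$ and $G_2$ that have exactly two common vertices $s,t$ and that each contain a cycle. Choose an $s$--$t$ path $P_i$ in $G_i$, and put
\[
G_1^*=G_1\cup P_2,\qquad G_2^*=G_2\cup P_1.
\]
These are 2-connected subgraphs of $G$.

\begin{proposition}\label{split}
The graph $G$ is plain if and only if $G_1^*$ and $G_2^*$ are. If $G_1^*$ is not plain, then $G$ is tame if and only if $G_1^*$ and $G_2^*$ are tame and one of the following holds.
\begin{enumerate}
\item[(A)] $G_2^*$ is plain, and all cycles of $G_2$ are e-cycles.
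\item[(B)] $G_2^*$ is not plain, no e-cycle of $G_1^*$ contains $P_2$, and no e-cycle of $G_2^*$ contains $P_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
In one of the two sides, say $G_i$, a given theta has either no edge or exactly an $s$--$t$ path. Replacing this path by $P_i$ \emph{projects} it to a theta of $G_{3-i}^*$ with the same branch vertices. This proves the first assertion. For $s$--$t$ paths $Q_i\subset G_i$, the definition of $q$ gives
\begin{equation}\label{paths}
q(Q_1\cup Q_2)=q(Q_1\cup P_2)+q(P_1\cup Q_2)+q(P_1\cup P_2).
\end{equation}

Let $G$ be tame and $G_1^*$ not plain. The cycles through $P_2$ span the cycle space of $G_1^*$, so one of them, $Q_1\cup P_2$, has a mixed ear. This ear lies in $G_1$. Hence $Q_1\cup Q_2$ is an o-cycle for every $Q_2$ and, by~\eqref{paths}, $q(P_1\cup Q_2)$ does not depend on $Q_2$. If $G_2^*$ is plain, $q$ is linear on its cycle space. Each cycle of $G_2$ is the sum of two cycles through $P_1$, and (A) follows. If $G_2^*$ is not plain, the argument also applies with the sides exchanged. All cycles with edges on both sides are then o-cycles, which gives (B).

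Conversely, under (A) a mixed theta can only project to $G_1^*$. By linearity $q(P_1\cup Q_2)$ is constant so, by~\eqref{paths}, the projection preserves the types of the three cycles. Under (B), all cycles with edges on both sides are o-cycles by~\eqref{paths}, so projections again preserve types. In both cases all cycles of a mixed theta are o-cycles.\qed
\end{proof}

A 2-connected graph with no split is a cycle, a theta, or a subdivision of a simple 3-connected graph. Cycles and non-mixed thetas are plain. A mixed theta is tame when its three cycles are o-cycles. It remains to treat the last case.

\subsection*{Three-connected graphs}
Let $G$ be a subdivision of a simple 3-connected graph $H$. The vertices of $H$ keep their colours, and the cycles and ears of $G$ are those of $H$. A \emph{link} is an edge of $H$ whose ends have different colours. Links correspond to paths of odd length in $G$, so $b(Z,Z')$ is the parity of the number of common links. The \emph{clusters} are the components left when the links are deleted. Contracting each cluster gives a 3-edge-connected bipartite multigraph $\widehat H$.

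A \emph{double ring} is obtained from a cycle of even length $n\ge2$ by doubling all its edges, or all but one. For $n=2$ it consists of four or three parallel edges.

\begin{theorem}\label{three}
The subdivision $G$ of a simple 3-connected graph $H$ is tame if and only if it is of one of the following types.
\begin{description}
\item[Pairwise.] All vertices of $H$ have the same colour.
\item[Hub.] One vertex $w$ of $H$ is alone in its colour, and the o-cycles are exactly the cycles through $w$.
\item[Double ring.] $\widehat H$ is a double ring, the cycles inside clusters are e-cycles, and the cycles whose links form a cycle of $\widehat H$ are o-cycles.
\item[Cube.] $\widehat H$ is the graph of the three-dimensional cube, the cycles inside clusters are e-cycles, and the cycles whose links form a face are o-cycles.
\end{description}
\end{theorem}

In the pairwise type, either every route has two nodes or every node carries two classes.

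\begin{proof}
\emph{Sufficiency.} In the first two types, an e-cycle has no link, so it lies in the radical. In the other two, $q$ and $b$ depend only on links, and are forms on the cycle space of $\widehat H$.

For a double ring, this space is spanned by the doubled edges $D_i$ and a cycle $O$ going once round. One has $b(D_i,D_j)=0$ and $b(D_i,O)=1$, so
\[
q\Bigl(\sum_{i\in I}D_i\Bigr)=|I|,\qquad q\Bigl(O+\sum_{i\in I}D_i\Bigr)=1.
\]
The zeros of $q$ are the sums of an even number of the $D_i$, and these lie in the radical.

For the cube, the sum of two opposite faces and the sum of the three faces at a vertex lie in the radical and satisfy $q=0$. Modulo these sums, the cycle space is spanned by two adjacent faces, and $q=1$ on their three non-zero combinations. Again the zeros of $q$ lie in the radical.

\smallskip\noindent\emph{Necessity.} Let $G$ be tame, and let both colours occur in $H$.

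\smallskip\noindent\emph{Step 1: cycles inside clusters are e-cycles.}
Let $D$ be such a cycle and $w$ a vertex of the other colour. There are three paths from $w$ to $D$, disjoint except at $w$. The first two form a non-mixed ear of $D$. Each of the two cycles through this ear has a mixed ear that starts with the third path. Both are therefore o-cycles, and $D$ is an e-cycle by the theta rule.

If $w$ is alone in its colour, every cycle through $w$ has an ear starting with a third edge at $w$, and this ear is mixed. This is the hub type. Assume from now on that $H$ has at least two vertices of each colour. Steps 2 and 3 prove that
\begin{equation}\label{codim}
\dim\cZ/\cE\le2.
\end{equation}

\smallskip\noindent\emph{Step 2: the case where no e-cycle contains a link.}
Two vertices of the same colour are the branch vertices of a theta. By the theta rule this theta contains an e-cycle, which lies in a cluster. So there are just two clusters, and each is 2-connected with at least three vertices. By Menger's theorem there are three disjoint links, numbered $1,2,3$. Suppose that there is a fourth.

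Consider the ends of the four links in one cluster. If they are distinct, Menger's theorem shows that at least two of their three pairings are realized by disjoint paths in the cluster. If links $4$ and $i$ have the same end, the pairing of $4$ with $i$ is realized, with one trivial path. Since $H$ is simple, the same coincidence cannot occur in both clusters. One can thus realize different pairings in the two clusters, which gives a cycle with exactly these four links. Modulo cycles inside clusters, it is the sum of two o-cycles without a common link. It is therefore an e-cycle, a contradiction. So there are only three links, and \eqref{codim} follows from Step~1.

\smallskip\noindent\emph{Step 3: the case where an e-cycle $C$ contains a link.}
Each ear of $C$ has two row ends or two column ends. A row ear and a column ear are disjoint, since otherwise their union would contain a mixed ear. Two ears \emph{cross} if their ends alternate on $C$.

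First, some row ear crosses some column ear. Call \emph{runs} the maximal one-coloured arcs of $C$ in $H$, and call an ear \emph{long} if it joins different runs. Every run has a long ear, because deleting the two links that bound it does not disconnect $H$. Choose a long ear and an arc of $C$ between its ends, with this arc as short as possible. The arc contains a run of the other colour. A long ear from that run must end outside the arc, so the two ears cross. Denote the row ear by $P$ and the column ear by $Q$.

Write $[Z]$ for the class of $Z$ in $\cZ/\cE$. An ear $R$ forms two cycles with the arcs of $C$, and these have the same class, denoted by $[R]$. Counting the links common to two arcs gives the following. For two internally disjoint row ears, $b([R],[R'])=0$. For a row ear $R$, $b([R],[Q])=1$ if and only if $R$ crosses $Q$, and in that case $q[R]=q[Q]=1$ by tameness.

Two internally disjoint ears $R$ and $R'$ can always be completed to a cycle by arcs of $C$. Its class is $[R]+[R']$. If $q[R]=q[R']=1$ and $b([R],[R'])=0$, it is an e-cycle, so $[R]=[R']$. Also, $q[R]=0$ implies $[R]=0$. Therefore:
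\begin{enumerate}
\item[(a)] two internally disjoint row ears that cross $Q$ have the same class;
\item[(b)] a row ear that does not cross $Q$ has class $0$ or $[Q]$.
\end{enumerate}

Each chord of $C$ in $H$, and each component of $H-V(C)$, is attached to vertices of $C$ of only one colour. Let $H_r$ consist of $C$ and the parts attached to rows, and define $H_c$ in the same way with columns. Their cycle spaces together span $\cZ$. By symmetry, it suffices to show that all classes from $H_r$ lie in the span of $[P]$ and $[Q]$.

The ends $y,y'$ of $Q$ have degree two in $H_r$, and each lies on exactly one of the two cycles formed by $P$. The cycle space of $H_r$ is thus spanned by these two cycles and by the cycles of $H_r-y-y'$. Let $D$ be one of the latter. It will be shown that $[D]\in\{0,[Q]\}$, and one may assume that $D$ is an o-cycle.

Suppose that $D$ has at least two vertices on $C$. Its edges outside $C$ form internally disjoint row ears, and $[D]$ is the sum of their classes. An even number of them cross $Q$, since only these ears pass from one arc of $C-y-y'$ to the other. The claim follows from (a) and (b).

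Otherwise $D$ is disjoint from one of the two o-cycles formed by $Q$, say $D'$. Take three disjoint paths from $D$ to $D'$. Two of them start at vertices of the same colour. Together with a fixed arc of $D'$ they form a non-mixed ear of $D$ so, by the theta rule, one arc of $D$ completes them to an e-cycle $Z$. Now $Z+D+D'$ is also a cycle, and $q(Z+D+D')=q(D+D')=0$. Hence $[D]=[D']=[Q]$. This proves~\eqref{codim}.

\smallskip\noindent\emph{Step 4: the shape of $\widehat H$.}
Let $\widehat H$ have $n$ vertices, $n_3$ of which have degree $3$, and $m$ edges. Let $L$ be its Laplacian matrix over $\mathbb F_2$. The cut defined by a vertex set with indicator $x$ lies in the cycle space if and only if $Lx=0$. So the radical of $\widehat H$, which is the intersection of its cycle space and its cut space, has dimension $n-1-\operatorname{rank}L$. By~\eqref{codim}, this dimension is at least $(m-n+1)-2$. All degrees being at least $3$,
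\[
\operatorname{rank}L\le2n-m=\frac12\sum_v(4-\deg v)\le\frac{n_3}2.
\]
On the other hand, the vertices of degree $3$ of either colour index an identity submatrix of $L$. So equality holds throughout. All degrees are $3$ or $4$, each colour has $n_3/2$ vertices of degree $3$, and for each colour the rows of $L$ at these vertices form a basis of the row space.

The row of $L$ at a vertex of degree $4$ vanishes on the vertices of its own colour, so it is zero. Such a vertex is thus joined to each neighbour by an even number of links. On the vertices of degree $3$,
\[
L=\begin{pmatrix}I&S\\S^T&I\end{pmatrix},\qquad\text{and the rank gives}\qquad S^TS=SS^T=I.
\]

Suppose that a vertex $v$ has three distinct neighbours $w_1,w_2,w_3$. Then $v$ and the $w_i$ have degree $3$. The orthogonality relations force each $w_i$ to have more than one neighbour of odd multiplicity, hence three. By connectivity, $\widehat H$ is simple and cubic, and two vertices with a common neighbour have exactly two. The second common neighbours of the pairs $w_i,w_j$ are then three distinct vertices, and their third neighbours coincide. So $\widehat H$ is the cube.

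Otherwise, the simple graph underlying $\widehat H$ is a path or a cycle. On a path every multiplicity is at least $3$, so $n=2$, with three or four links. On a cycle the multiplicities at each vertex are $(2,2)$ or $(2,1)$, and 3-edge-connectivity allows at most one single edge. In both cases $\widehat H$ is a double ring.

Finally, the cycles of a double ring and the faces of the cube are outside the radical. The corresponding cycles of $H$ are therefore o-cycles.\qed
\end{proof}

\section{A Polynomial-Time Test}\label{secAlgo}

This section completes the proof of Theorem~\ref{main}. For an oriented cycle $C$, let $g(C)=\sum\pm\log|A_{jk}|$, where an edge has sign $+$ if it is traversed from row to column. Then $g$ extends to a linear form on circulations, and $C$ is neutral if and only if $g(C)=0$. Only the relations $g(C)=0$ and $g(C)=\pm g(C')$ will be tested. These are equalities between products of entries.

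\subsection*{Plain graphs}
\begin{proposition}\label{plain}
For a rational matrix with a plain 2-connected graph, one can decide in polynomial time whether all e-cycles are neutral.
\end{proposition}
\begin{proof}
Here $q$ is linear. Assume first that all e-cycles are neutral. Then $|g(D)|=|g(D')|$ for any two o-cycles, by induction on the number of edges of $D\cup D'$.

Indeed, if they have at most one common vertex, join them by two disjoint paths, one of them trivial if they meet. Two of the four cycles through both paths are e-cycles, and their values of $g$ differ by $\pm g(D)\pm g(D')$. If $D\neq D'$ have two or more common vertices, $D'$ contains an ear of $D$. This ear forms an o-cycle $D''$ with one arc of $D$ and an e-cycle with the other, so $|g(D'')|=|g(D)|$. The second arc is not contained in $D'$, since $D'$ is an o-cycle. Hence $D''\cup D'$ has fewer edges than $D\cup D'$.

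Now take the fundamental cycles of a spanning tree, and check that $g=0$ on the e-cycles among them and that $|g|$ has a common value $\gamma$ on the o-cycles. If this fails, the answer is negative. If $g$ vanishes on all of them, it is positive. Otherwise $h=g/\gamma$ takes integer values on cycles, and $h\equiv q$ modulo $2$. By the above, all e-cycles are neutral if and only if $|h|\le1$ on all cycles.

Form a matrix $M$ from the oriented incidence matrix of the graph by deleting one row and adding the row that represents $h$ and vanishes on the tree. A maximal minor of $M$ is zero unless its columns form a connected spanning subgraph. It is then $\pm h(C)$, where $C$ is the unique cycle of that subgraph, and every cycle occurs in this way. Let $M_0$ consist of the columns of the tree and of one edge closing an o-cycle, so that $\det M_0=\pm1$. The condition is that $M_0^{-1}M$ be totally unimodular. This is decidable in polynomial time by Seymour's theorem~\cite{Sey}, see~\cite[Chapter~20]{Sch}.\qed
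\end{proof}

\subsection*{Graphs without a split}
\begin{proposition}\label{base}
Let a rational matrix have a 2-connected graph that is not plain and has no split. In polynomial time one can decide whether it is elementary and, if it is, compute a basis of $\cE$.
\end{proposition}
\begin{proof}
A mixed theta is checked directly, and has $\cE=0$ if it is tame. Otherwise Theorem~\ref{three} applies. Its conditions are checked on a cycle basis of each cluster, together with one cycle through each pair of edges at the hub, or one cycle for each $D_i$ and for $O$, or one cycle for each face. For a hub, $\cE$ is the cycle space of $H-w$. In the other cases $\cE$ is the radical, by~\eqref{codim}, because a non-zero alternating form has rank at least~$2$.

Next check that $g$ vanishes inside the clusters. If so, $g(C)$ depends only on the links of $C$ and their directions. Nothing is left to check for a hub. For a cube, a cycle visits each cluster at most once, so a bounded number of tests remain.

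For a double ring, the links of an e-cycle $C$ form an even number of the pairs $D_i$. Suppose that $C$ has more than four links. Either it goes twice round the ring, using all links in the same direction, or it runs out and back along a chain of consecutive pairs. In the second case, group the pairs two by two along the chain. For each group, keep the two segments of $C$ in the middle cluster, and close them inside the two adjacent clusters. This gives e-cycles with four links whose values of $g$ add up to $g(C)$.

It is thus enough to test one e-cycle for each realizable set of four directed links, and one cycle going twice round if there is one. To find them, determine which pairings of the links at each cluster are realized by disjoint paths. This is the two disjoint paths problem, solved in polynomial time by Shiloach~\cite{Shi}. A cycle going twice round exists exactly when every cluster can be crossed by two disjoint paths, and either some cluster allows both crossing pairings or the only possible choice closes into a single cycle.\qed
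\end{proof}

\subsection*{The general case}
First remove the bundles. If there is one, found among the $2\times2$ submatrices, enlarge it greedily to a maximal one and apply Proposition~\ref{bundle}. Either $A$ is not SSD, or it is replaced by two factors, which after scaling are submatrices of $A$. The number of vertices minus $2$ is additive under this operation, and positive for both factors. The process thus ends with linearly many matrices without bundles. By Propositions~\ref{suff} and~\ref{nobundle}, $A$ is SSD if and only if all of them are elementary.

This is tested on each 2-connected component $G$, by a recursion that also returns $\cE(G)$ when $G$ is not plain. Plainness is checked by evaluating $b$ on a cycle basis. If $G$ is plain, use Proposition~\ref{plain}. If it is not plain and has no split, use Proposition~\ref{base}. Otherwise find a split by trying all pairs of vertices, number its sides so that $G_1^*$ is not plain, and treat $G_1^*$ recursively. There are two cases.
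\begin{itemize}
\item If $G_2^*$ is plain, check that $q$ and $g$ vanish on a cycle basis of $G_2$. Then (A) holds. Each e-cycle of $G$ lies in $G_2$, or differs from an e-cycle of $G_1^*$ by a circulation in $G_2$. So all e-cycles are neutral, and $\cE(G)=\cE(G_1^*)+\cZ(G_2)$.
\item If $G_2^*$ is not plain, treat it recursively and check (B). This is possible because an edge lies on an e-cycle if and only if it belongs to some element of a basis of $\cE$. Under (B), each e-cycle of $G$ lies in $G_1$ or in $G_2$. So all e-cycles are neutral, and $\cE(G)=\cE(G_1^*)+\cE(G_2^*)$.
\end{itemize}
By Proposition~\ref{split}, $G$ is elementary if and only if all these checks succeed. The number $\dim\cZ-1$ is additive under a split, and positive for $G_1^*$ and $G_2^*$. So there are linearly many calls, each on a subgraph of $G$. Theorem~\ref{main} is proved.\qed

\medskip
When the entries are $0$ or $\pm1$, neutrality is automatic. The test then needs only connectivity computations and linear algebra modulo $2$.

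\section{Tree, Linear and Ring Topologies}\label{secEx}

The matrix
\[
\Delta=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}
\]
describes three nodes in a line, with routes $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$. The vector $(2,-3,2)$ is reversing, since its image is $(-1,1,-1)$. No allocation matrix with $\Delta$ as a submatrix has the uniqueness property.

\begin{proposition}\label{examples}
Let $A$ have entries $0$ and $1$.
\begin{enumerate}
\item If every route has at most two nodes, or if every node carries at most two classes, then $A$ has the uniqueness property.
\item Let the nodes be the vertices of a rooted tree, and let each route be a path directed away from the root, starting anywhere. Then $A$ has the uniqueness property if and only if no submatrix equals $\Delta$ up to permutations.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case, all vertices of degree at least $3$ have the same colour, so $A$ is elementary.

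In the second case, every chordless cycle has length $4$. Indeed, on a longer cycle take a node of greatest depth. The two nodes next to it on the cycle are its ancestors, and the route that reaches the higher one contains the other, which gives a chord.

Suppose that $\Delta$ does not occur, and consider an obstruction whose cycle has length $4$. Then $v_1$ has exactly one neighbour $x$ on this cycle, and $v_{2m}$ has exactly one neighbour $y$. The cycle $x,v_1,\dots,v_{2m},y$ is chordless, so $m=1$ and the obstruction is $\Delta$, a contradiction. By Proposition~\ref{bundle}, $A$ is therefore built by tunnels from submatrices without cycles of length $4$. Their graphs are forests, so they are elementary.\qed
\end{proof}

The second assertion covers the trees and the linear network of~\cite{GRV}. The first covers its rings with routes of one or two nodes, for all admissible rates, without the assumptions made there on their smoothness or form. The last ring of~\cite{GRV} has all the routes with two consecutive nodes and one route through every node. For $J\ge3$ it contains $\Delta$. The uniqueness proved there for it, when each loss rate is a function of the total load of the route, thus fails for general monotone rates.

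\end{document}
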